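\documentclass[twocolumn]{autart}

\usepackage{enumitem}
\usepackage{times}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{On the Super-Martingale Phenomenon in Shiryaev's Bayesian Quickest Change Detection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Ford, James and Molloy that, in Shiryaev's Bayesian quickest change detection (QCD) problem, the log of the no change posterior is a weak practical super-martingale when the pre and post change densities are close in relative entropy. The proof is one conditional expectation followed by Jensen's inequality. It shows that, under the Bayesian measure for which the theorem is stated, the super-martingale inequality holds with probability one and needs no relative entropy condition. A second concavity argument gives the same conclusion when no change occurs. There the condition is needed, and a Gaussian example shows that its threshold is exact.
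\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Quickest change detection (QCD) seeks to raise an alarm soon after the law of an observed process changes, as is required in quality control, fault detection and surveillance \cite{VB}. For a geometrically distributed change time, Shiryaev showed that delay and false alarms are best traded off by stopping once the posterior probability of no change is small \cite{Shiryaev63,ShiryaevBook}. Ford, James and Molloy \cite[Thm.~4]{FJM} found that the log of this posterior is a \emph{weak practical super-martingale} when the relative entropy between the pre and post change densities is below a level set by the prior. That is, once the posterior is small, its log is likely to have negative drift forever. Their argument derives a scalar filter, bounds the log increment for small posteriors, truncates the log posterior, and applies a maximal inequality to keep the posterior in the region where the bound is valid. The only other treatment we know of, an extension to Markov chains \cite[Thm.~2]{FKTJM}, follows the same steps.

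The main contribution of this paper is a proof that needs none of these steps. The drift is negative at every level of the posterior, so there is no region in which the posterior has to be kept. Our ingredients are classical. The conditional mean of the posterior is part of Shiryaev's theory (see \cite[Sec.~4.3]{ShiryaevBook}, and the proof of \cite[Lemma~3]{FJMhmm} for hidden Markov models), and convexity bounds on expected log posteriors are familiar in Bayesian inference (see \cite{FK}). What we add is the observation that they give the theorem at once, in a stronger form.

Specifically, the contributions are:
\begin{enumerate}[label=(\roman*)]
\item Proving \cite[Thm.~4]{FJM} from Bayes' rule and Jensen's inequality, with probability one and with no condition on the relative entropy.
\item Proving that, under the relative entropy condition, the phenomenon also occurs when there is no change, which is the regime in which \cite{FJM} interprets and simulates it.
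\item Showing in a Gaussian example that the relative entropy threshold is exact in this regime.
\end{enumerate}
The whole proof of (i) consists of Lemma~\ref{lem:mean} and Theorem~\ref{thm:main}. It also covers the Markov chain theorem of \cite{FKTJM}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Shiryaev's Bayesian Quickest Change Detection Problem and Test Statistic}

Let $b^1(\cdot)$ and $b^2(\cdot)$ be probability densities on $\mathcal{Y}\subseteq\mathbb{R}^M$. Given a change time $\nu\ge 1$, the measurements $y_1,y_2,\ldots$ are independent, and $y_k$ has density $b^1$ for $k<\nu$ and density $b^2$ for $k\ge\nu$. We write $y_{[1,k]}\triangleq\{y_1,\ldots,y_k\}$ and $\mathcal{F}_k\triangleq\sigma(y_{[1,k]})$, with $\mathcal{F}_0$ trivial.

Fix $\rho\in(0,1)$. Let $P_\pi$ be the joint law of $\nu$ and the measurements under the geometric prior
\[
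P_\pi(\nu>k)=(1-\rho)^k,\qquad k\ge 0,
\]
and let $P_\infty$ be the law under which the measurements are independent and all have density $b^1$. The corresponding expectations are $E_\pi$ and $E_\infty$. Shiryaev's rule stops when the no change posterior
\[
\hat{X}^1_k\triangleq P_\pi(\nu>k\,|\,\mathcal{F}_k),\qquad \hat{X}^1_0=1,
\]
first falls below a threshold. Since $P_\pi\ge(1-\rho)^kP_\infty$ on $\mathcal{F}_k$, this statistic is also defined $P_\infty$-almost surely. Relations between random variables are understood to hold almost surely.

We denote the relative entropy and the rate of the prior by
\[
D\triangleq\int_{\mathcal{Y}}b^1(y)\log\frac{b^1(y)}{b^2(y)}\,dy,
\qquad
\lambda\triangleq\log\frac{1}{1-\rho},
\]
so that $D\in[0,\infty]$ and $\lambda>0$. In \cite{FJM} the densities are assumed bounded, and the condition for insufficiently informative measurements is
\begin{equation}
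D<\lambda.
\label{equ:cond}
\end{equation}
We will not need boundedness.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Origin of the Super-Martingale Phenomenon}

The idea is to average the posterior before taking its logarithm, because the average is known exactly.

\begin{lem}\label{lem:mean}
(Mean of the posterior) For $n\ge0$,
\[
E_\pi[\hat{X}^1_{n+1}|\mathcal{F}_n]
=P_\pi(\nu>n+1|\mathcal{F}_n)
=(1-\rho)\hat{X}^1_n .
\]
\end{lem}

\begin{pf}
The first equality is the tower property. For every value of $\nu$ larger than $n$, the density of $y_{[1,n]}$ is $\prod_{i=1}^n b^1(y_i)$. Writing $p_\pi$ for the density of $y_{[1,n]}$ under $P_\pi$, Bayes' rule therefore gives, for $\ell\ge n$,
\[
P_\pi(\nu>\ell\,|\,\mathcal{F}_n)
=(1-\rho)^{\ell}\,\frac{\prod_{i=1}^n b^1(y_i)}{p_\pi(y_{[1,n]})}.
\]
Comparing $\ell=n+1$ with $\ell=n$ gives the second equality.
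\end{pf}

The property to be established is the following.

\begin{defn}\label{def:wpsm}
(Weak practical super-martingale \cite[Def.~3]{FJM}) Let $G_k$ be the event that
\begin{equation}
E_\pi[\log\hat{X}^1_{n+1}\,|\,\log\hat{X}^1_n]<\log\hat{X}^1_n
\label{equ:strict}
\end{equation}
for all $n\ge k$. The process $\log\hat{X}^1_k$ is a weak practical super-martingale if for each $\delta_p>0$ there is an $h_s>0$ such that $P_\pi(G_k|\mathcal{F}_k)>1-\delta_p$ whenever $\hat{X}^1_k<h_s$.
\end{defn}

The conditioning on $\mathcal{F}_k$ is left implicit in \cite{FJM}. Its precise form does not affect the next theorem, which shows that $G_k$ has probability one.

Since $\log\hat{X}^1_n\le0$, its conditional expectations always exist in $[-\infty,0]$. In \cite{FJM} the log posterior is treated as finite, as it is when $b^1>0$ almost everywhere on $\{b^2>0\}$. For other densities the posterior is eventually absorbed at $0$, and both sides of \eqref{equ:strict} then equal $-\infty$. Strictness in \eqref{equ:strict} is therefore necessarily understood to apply while $\hat{X}^1_n>0$. The bound \eqref{equ:main} below holds without this convention.

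Theorem 4 of \cite{FJM} states that \eqref{equ:cond} implies the property in Definition~\ref{def:wpsm}. It is contained in the following result.

\begin{thm}\label{thm:main}
(Super-martingale phenomenon) For any densities $b^1,b^2$, any $\rho\in(0,1)$ and all $n\ge0$,
\begin{equation}
E_\pi[\log\hat{X}^1_{n+1}\,|\,\mathcal{F}_n]\le\log\hat{X}^1_n-\lambda .
\label{equ:main}
\end{equation}
Moreover $P_\pi(G_k)=1$ for every $k$, so $\log\hat{X}^1_k$ is a weak practical super-martingale, with any choice of $h_s$.
\end{thm}

\begin{pf}
By Jensen's inequality and Lemma~\ref{lem:mean},
\begin{align*}
E_\pi[\log\hat{X}^1_{n+1}\,|\,\mathcal{F}_n]
&\le\log E_\pi[\hat{X}^1_{n+1}\,|\,\mathcal{F}_n]\\
&=\log\hat{X}^1_n-\lambda .
\end{align*}
Conditioning both sides on the $\mathcal{F}_n$-measurable variable $\log\hat{X}^1_n$ gives \eqref{equ:strict} almost surely, because $\lambda>0$. There are countably many $n$, so $P_\pi(G_k)=1$.
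\end{pf}

This completes the proof of \cite[Thm.~4]{FJM}. The original argument passes through an interval trap: a posterior that is small enough is likely to stay below a given level $h>0$. We did not need the trap, but it too follows from Lemma~\ref{lem:mean}. Iterating the lemma and summing Markov's inequality over $n\ge k$ gives
\begin{multline*}
P_\pi(\hat{X}^1_n\ge h\text{ for some }n\ge k\,|\,\mathcal{F}_k)\\
\le\sum_{n\ge k}\frac{(1-\rho)^{n-k}\hat{X}^1_k}{h}
=\frac{\hat{X}^1_k}{\rho h}.
\end{multline*}

\paragraph*{The no change regime:}
Theorem~\ref{thm:main} makes no use of \eqref{equ:cond}. Under $P_\pi$ the change does eventually occur, and a decaying no change posterior is the correct behaviour. The practical concern in \cite{FJM} is that the posterior may decay although no change has occurred. That is a statement about $P_\infty$, and we now show that it also follows from the concavity of the logarithm.

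Suppose that $D<\infty$, and set
\[
L_n\triangleq\frac{b^2(y_n)}{b^1(y_n)},\qquad
a_n\triangleq(1-\rho)\hat{X}^1_n .
\]
Under $P_\infty$ the variables $\log L_n$ are independent, identically distributed and integrable, with mean $-D$. By Lemma~\ref{lem:mean}, $a_n$ is the posterior probability at time $n$ that $y_{n+1}$ will be drawn from $b^1$ rather than $b^2$. Bayes' rule thus gives the usual recursion
\begin{equation}
\hat{X}^1_{n+1}=\frac{a_n}{a_n+(1-a_n)L_{n+1}},
\label{equ:rec}
\end{equation}
and by induction $0<a_n<1$ under $P_\infty$.

\begin{lem}\label{lem:drift}
(Drift with no change) If $D<\infty$ then, for $n\ge0$,
\[
E_\infty[\log\hat{X}^1_{n+1}|\mathcal{F}_n]
\le\log\hat{X}^1_n-\lambda+(1-a_n)D .
\]
\end{lem}

\begin{pf}
Concavity gives $\log(a+(1-a)L)\ge(1-a)\log L$ for $a\in[0,1]$ and $L>0$. Hence \eqref{equ:rec} yields
\[
\log\hat{X}^1_{n+1}\le\log\hat{X}^1_n-\lambda-(1-a_n)\log L_{n+1}.
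\]
The claim follows because $a_n$ is $\mathcal{F}_n$-measurable and $E_\infty[\log L_{n+1}|\mathcal{F}_n]=-D$.
\end{pf}

We say that Definition~\ref{def:wpsm} holds under $P_\infty$ if it holds with $P_\infty$ and $E_\infty$ in place of $P_\pi$ and $E_\pi$. For the trap in this regime we use the standard comparison of the posterior odds with a random walk (cf.\ \cite{TV} and \cite[Sec.~III]{VB}).

\begin{thm}\label{thm:nochange}
(Insufficiently informative measurements with no change) Suppose that $D<\lambda$. Then:
\begin{enumerate}[label=(\alph*)]
\item $P_\infty(G_k)=1$ for every $k$, where $G_k$ is defined using $E_\infty$. Hence Definition~\ref{def:wpsm} holds under $P_\infty$.
\item $\hat{X}^1_n\to0$ almost surely under $P_\infty$, and for all $h,\delta_p>0$ there is an $h_s>0$ such that, whenever $\hat{X}^1_k<h_s$,
\[
P_\infty(\hat{X}^1_n<h\text{ for all }n\ge k\,|\,\mathcal{F}_k)>1-\delta_p .
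\]
\end{enumerate}
\end{thm}

\begin{pf}
(a) By Lemma~\ref{lem:drift} the drift is at most $D-\lambda<0$ for every $n$. Condition on $\log\hat{X}^1_n$ as before.

(b) Let $\Lambda_n\triangleq 1/\hat{X}^1_n-1$ and $S_n\triangleq\sum_{i=1}^n(\lambda+\log L_i)$. Then \eqref{equ:rec} reads $\Lambda_{n+1}=(\Lambda_n+\rho)e^{\lambda}L_{n+1}$, so
\begin{equation}
1/\hat{X}^1_n>\Lambda_n\ge\Lambda_k\,e^{S_n-S_k},\qquad n\ge k.
\label{equ:walk}
\end{equation}
The strong law of large numbers gives $S_n/n\to\lambda-D>0$. As $\Lambda_1>0$, \eqref{equ:walk} shows that $\hat{X}^1_n\to0$. Further, $W_k\triangleq\inf_{n\ge k}e^{S_n-S_k}$ is almost surely positive, is independent of $\mathcal{F}_k$, and has the same law for all $k$. Choose $w>0$ with $P_\infty(W_0\ge w)>1-\delta_p$, and let $h_s\triangleq hw/(1+hw)$. If $\hat{X}^1_k<h_s$ then $\Lambda_k>1/(hw)$. On the event $W_k\ge w$, \eqref{equ:walk} then gives $\hat{X}^1_n<h$ for all $n\ge k$.
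\end{pf}

Lemma~\ref{lem:drift} displays the competition behind \eqref{equ:cond}. At each step the prior lowers the log posterior by $\lambda$, while a pre change measurement restores at most $D$ on average. In the limit case $b^1=b^2$ we have $\hat{X}^1_n=(1-\rho)^n$, and both \eqref{equ:main} and Lemma~\ref{lem:drift} hold with equality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: The Exact Threshold for Gaussian Densities}

\begin{prop}\label{prop:gauss}
Let $b^1$ and $b^2$ be unit variance Gaussian densities with means $0$ and $m$, and let $m_c\triangleq\sqrt{2\lambda}$. Under $P_\pi$, $\log\hat{X}^1_k$ is a weak practical super-martingale for every $m$. Under $P_\infty$, it is one if and only if $|m|\le m_c$.
\end{prop}

\begin{pf}
The first claim is Theorem~\ref{thm:main}. For the second, $\log L_n=my_n-m^2/2$ and so $D=m^2/2$. If $|m|\le m_c$ then $D\le\lambda$, and Lemma~\ref{lem:drift} bounds the drift by $-a_n\lambda<0$ for every $n$.

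Now let $|m|>m_c$. By \eqref{equ:rec}, the drift at time $n$ under $P_\infty$ is $g(a_n)$, where
\[
g(a)\triangleq-\lambda-E_\infty[\log(a+(1-a)L_1)].
\]
Since $a+(1-a)L_1$ lies between $1$ and $L_1$, the integrand is dominated by $|\log L_1|$. Hence $g(a)\to D-\lambda>0$ as $a\downarrow0$, and there is an $h_0>0$ such that the drift is positive whenever $\hat{X}^1_n<h_0$. As $L_1$ is log-normal, the event $\hat{X}^1_1<\min(h_0,h_s)$ has positive probability for every $h_s>0$. On this event the required inequality fails at $n=1$, so $P_\infty(G_1|\mathcal{F}_1)=0$.
\end{pf}

\paragraph*{Numerical values:}
The simulations in \cite[Sec.~4]{FJM} use $\rho=0.05$, for which $\lambda\approx0.0513$ and $m_c\approx0.32$, and they are run on sequences with no change. For their case $m=0.23$, the drift under $P_\infty$ is at most $D-\lambda\approx-0.025$ at every level of the posterior. For their case $m=0.40$, it tends to $D-\lambda\approx0.029$ as the posterior tends to $0$, so small posteriors are pushed back up. This agrees with the transition at $m_c$ reported there.

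%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

Under the Bayesian measure $P_\pi$, the super-martingale phenomenon comes from the prior alone and is present however informative the measurements are. The threshold $D=\lambda$ identified in \cite{FJM} belongs to the no change measure $P_\infty$, where Theorem~\ref{thm:nochange} confirms that weak measurements drive the statistic to a false certainty.

Finally, the only property of the measurements used in Lemma~\ref{lem:mean} is that their law up to time $n$ is the same for all change times $\nu>n$. Theorem~\ref{thm:main} therefore holds, with the same proof, for any dependent data model with this property. In particular it gives \cite[Thm.~2]{FKTJM} without the conditions imposed there on the relative entropy rate, the initial distribution and the size of $k$. Our proof of Theorem~\ref{thm:nochange} does use independence, and we make no claim about its extension to dependent data.

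%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
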